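\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{The Optimal Linear Rate for Minimax Optimization\\ under the Two-sided Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sided Polyak--{\L}ojasiewicz (PL) condition is a standard assumption under which minimax problems can be solved at a linear rate without convexity or concavity. We determine the best possible rate. Let $\kappa_x$ and $\kappa_y$ be the ratios of the Lipschitz constant of the gradient to the two PL constants. We prove that every first-order method, deterministic or randomized, needs $\Omega(\kappa_x\kappa_y\log(1/\varepsilon))$ oracle calls to reduce the duality gap by a factor $\varepsilon$ on some smooth unconstrained problem of this class. This holds whenever $\kappa_x$, $\kappa_y$ and $1/\varepsilon$ exceed absolute constants, in a dimension polynomial in these three numbers. A proximal form of the smoothed alternating gradient method attains the bound up to a constant factor, without averaging and also in the presence of nonsmooth convex terms. Thus the condition numbers of the two players multiply, and the dependence on them is the square of that for strongly convex-strongly concave problems.

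\vskip 6pt\noindent\textbf{Key words}: minimax optimization, nonconvex-nonconcave problem, Polyak--{\L}ojasiewicz condition, alternating coordinate method, rate of convergence, lower complexity bound.

\vskip 6pt\noindent\textbf{AMS subject classification}: 90C47, 90C26, 90C60
\end{abstract}

\section{Problem setting}

Let ${\cal X}$ and ${\cal Y}$ be Euclidean spaces. We study the problem
\begin{equation}\label{prob}
\min_{x\in{\cal X}}\max_{y\in{\cal Y}}\ L(x,y):=f(x)+K(x,y)-g(y),
\end{equation}
where $f$ and $g$ are closed proper convex functions and $K$ is continuously differentiable. No convexity or concavity is required of $K$. For $z=(x,y)\in\dom f\times\dom g$, put
$$
P(x)=\sup_{y'}L(x,y'),\qquad Q(y)=\inf_{x'}L(x',y),\qquad \Gap(z)=P(x)-Q(y),
$$
$$
\res_x(z)=\dist\big(0,\nabla_xK(z)+\partial f(x)\big),\qquad
\res_y(z)=\dist\big(0,-\nabla_yK(z)+\partial g(y)\big).
$$
The saddle points of $L$ are the zeros of $\Gap$. The following two assumptions define our problem class.

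\begin{assumption}\label{smooth}
The gradient $\nabla K$ is $\ell$-Lipschitz on $\dom f\times\dom g$.
\end{assumption}

\begin{assumption}[two-sided PL condition]\label{PL}
There are $\mu_x,\mu_y\in(0,\ell]$ such that, on $\dom f\times\dom g$,
$$
\res_x(z)^2\ge 2\mu_x\,[L(z)-Q(y)],\qquad \res_y(z)^2\ge 2\mu_y\,[P(x)-L(z)].
$$
\end{assumption}

We write $\kappa_x=\ell/\mu_x$ and $\kappa_y=\ell/\mu_y$. For a smooth function the PL inequality is equivalent to a global error bound \cite{KNS}. Assumption \ref{PL} can therefore be viewed as a metric subregularity condition imposed on each player separately. Here are two basic cases.

\begin{example}
Assumption \ref{PL} holds if $L$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Convex constraints may be included in $f$ and $g$.
\end{example}

\begin{example}
Let $f=g=0$ and $K(x,y)=G(p(x),q(y))$, where $G$ is $\mu$-strongly convex-strongly concave and the Jacobians satisfy ${\rm D}p\,{\rm D}p^T\succeq\sigma^2I$ and ${\rm D}q\,{\rm D}q^T\succeq\sigma^2I$. The chain rule gives both PL inequalities with constant $\mu\sigma^2$, although $K$ is in general nonconvex-nonconcave. This observation is used to study games between wide neural networks \cite{PV}.
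\end{example}

Dai, Wang and Zhang \cite{DWZ} proposed a majorized semi-proximal alternating coordinate method for Problem (\ref{prob}) with convex-concave $K$. Their aim was linear convergence of the iterates themselves, with metric subregularity taking the place of strong convexity-concavity. They ended by asking for efficient methods when $K$ is not a smooth convex-concave function. Some structure must be kept, since finding even an approximate stationary point of a general smooth constrained minimax problem takes exponentially many queries \cite{BCCH}. We ask how efficient a method can be when the error bounds of Assumption \ref{PL} are kept and convexity-concavity is dropped.

For strongly convex-strongly concave problems the optimal complexity is of order $\sqrt{\kappa_x\kappa_y}\log(1/\varepsilon)$; see \cite{ZHZ,LJJ,KG}. Under the two-sided PL condition, Yang {\it et al.} \cite{YKH} proved that alternating gradient descent ascent needs ${\rm O}(\kappa_x\kappa_y^2\log(1/\varepsilon))$ iterations. Nested methods improve the coefficient to $\kappa_x\kappa_y$ at the cost of further logarithms; see Chen {\it et al.} \cite{CYL} and, for constrained problems and convex Markov games, Kalogiannis {\it et al.} \cite{KVGP}. In the other direction, Yue {\it et al.} \cite{YFL} showed that PL minimization with condition number $\kappa$ requires $\Omega(\kappa\log(1/\varepsilon))$ gradients. To our knowledge, the resulting coefficient $\max\{\kappa_x,\kappa_y\}$ was the best lower bound for the minimax problem. This left open whether a saddle point is any harder to compute than a single best response.

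We prove that the complexity of reducing the gap by a factor $\varepsilon$ under Assumptions \ref{smooth} and \ref{PL} is
$$
\Theta\big(\kappa_x\kappa_y\log(1/\varepsilon)\big),
$$
provided that $\kappa_x$, $\kappa_y$ and $1/\varepsilon$ exceed absolute constants and the dimension is unrestricted. The main result is the lower bound, Theorem \ref{lower}. It holds for randomized methods and already for $f=g=0$. The upper bound, Theorem \ref{upper}, uses a proximal form of the smoothed method of \cite{ZXSL,YOLH}. We include it to show that the lower bound has the right logarithm and that nonsmooth $f$ and $g$ do not change the rate.

Lower bounds for nonconvex-strongly concave problems are obtained by inserting a chain of dual variables between consecutive primal variables \cite{LTZJ,ZYGKH}. We borrow this idea and call such a chain a \emph{lock}. By itself it violates Assumption \ref{PL}, because a closed lock leaves the minimizing player at a stationary point that is not a best response. We repair this in two steps.
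\begin{itemize}
\item[(i)] The minimizing player may enlarge a closed lock. This is a descent direction, and it reveals nothing about the solution.
\item[(ii)] Enlargement is limited by a budget. We combine two copies of the construction, with the players exchanged, through a function of two variables. A player whose budget is exhausted is then either at a global best response or has a lock to open in the other copy.
\end{itemize}
The passage from a chain to randomized methods follows Woodworth and Srebro \cite{WS} and Carmon {\it et al.} \cite{CDHS}.

Section 2 collects operations that preserve smoothness and the PL inequalities. Section 3 gives the algorithm and its rate. Section 4 constructs the hard problem, and Section 5 derives the lower bound from it. Section 6 lists some questions that remain.

\section{Preliminary}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants in ${\rm O}(\cdot)$ are also absolute. We write $t_+=\max\{t,0\}$, and $N_Z$ is the normal cone of a convex set $Z$. Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,1/4]$ and $\phi=1$ on $[1/2,\infty)$, and put
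$$
\psi(t)=1-(1-t)_+^2,\qquad t\ge0 .
$$

A $C^1$ function on a closed convex set with nonempty interior is called \emph{regular} if its values, its gradient and the Lipschitz constant of its gradient are ${\rm O}(1)$. Derivatives on the boundary are defined by continuity. By convexity, Lipschitz bounds need only be checked locally in the interior. We often use the following \emph{summation rule}, a consequence of the Cauchy--Schwarz inequality. Suppose that $\varphi(z)=\sum_i\varphi_i(S_iz)$, where the linear maps $S_i$ satisfy $\sum_i\|S_iz\|^2\le C\|z\|^2$ and each $\nabla\varphi_i$ is $C$-Lipschitz. Then $\nabla\varphi$ is $C$-Lipschitz and $\|\nabla\varphi(z)\|^2\le C\sum_i\|\nabla\varphi_i(S_iz)\|^2$.

\begin{lemma}\label{persp}
Let $G(\xi,v)$ be regular on $\Xi\times\R^p_+$. Suppose that for each point $(\xi,v)$ there is an index set $I$ such that $\|v_I\|\le C$ and, near this point, $G$ depends only on $\xi$ and $v_I$. Then $\alpha^2G(\xi,w/\alpha)$, extended by zero at $\alpha=0$, is a regular function of $(\alpha,\xi,w)\in[0,1]\times\Xi\times\R^p_+$. Its gradient is ${\rm O}(\alpha)$.
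\end{lemma}
\begin{pf}
Let $\alpha>0$. At a point where $\|w_I/\alpha\|\le C$, the map $(\alpha,w_I)\mapsto w_I/\alpha$ has first derivative ${\rm O}(\alpha^{-1})$ and second derivative ${\rm O}(\alpha^{-2})$. Hence the gradient of $G(\xi,w/\alpha)$ is ${\rm O}(\alpha^{-1})$ and is locally ${\rm O}(\alpha^{-2})$-Lipschitz. The product rule proves the assertions for $\alpha>0$, and they extend to $\alpha=0$ by continuity.
\end{pf}

Our hard problem will first be built with constraints. In the rest of this section, $X$ and $Y$ are compact convex sets with nonempty interior, and $K_0$ has an $\ell_0$-Lipschitz gradient on $X\times Y$. The residuals of $K_0$ are taken with $f$ and $g$ the indicator functions of $X$ and $Y$. We suppose that there are continuous functions $H$ on $X$ and $\tilde H$ on $Y$, and numbers $M_x,M_y\ge1$, such that
\begin{equation}\label{cPL}
0\le K_0(z)+\tilde H(y)\le M_x\res_x(z)^2,\qquad 0\le H(x)-K_0(z)\le M_y\res_y(z)^2 .
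\end{equation}
The constraints are removed with the saddle envelope (see \cite{GLWM}). For $\Lambda\ge\max\{2\ell_0,16\}$ and arbitrary $z=(x,y)$, define
\begin{equation}\label{env}
\widehat K(z)=\min_{x'\in X}\max_{y'\in Y}{\cal M}_z(x',y'),\qquad
{\cal M}_z(x',y')=K_0(x',y')+\frac\Lambda2\|x'-x\|^2-\frac\Lambda2\|y'-y\|^2 .
\end{equation}
The function ${\cal M}_z$ is strongly convex-strongly concave, so it has a unique saddle point $\pi(z)=(\pi_x,\pi_y)$. Put $H_\Lambda(x)=\min_{x'\in X}\{H(x')+\frac\Lambda2\|x'-x\|^2\}$, and define $\tilde H_\Lambda(y)$ in the same way.

\begin{lemma}\label{envelope}
The gradient of $\widehat K$ is $\Lambda(x-\pi_x,\ \pi_y-y)$, and it is $3\Lambda$-Lipschitz. Moreover,
$$
0\le\widehat K(z)+\tilde H_\Lambda(y)\le2M_x\|\nabla_x\widehat K(z)\|^2,\qquad
0\le H_\Lambda(x)-\widehat K(z)\le2M_y\|\nabla_y\widehat K(z)\|^2 .
$$
\end{lemma}
\begin{pf}
The point $\pi=\pi(z)$ is characterized by
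\begin{equation}\label{opt}
\Lambda(x-\pi_x)\in\nabla_xK_0(\pi)+N_X(\pi_x),\qquad \Lambda(y-\pi_y)\in-\nabla_yK_0(\pi)+N_Y(\pi_y).
\end{equation}
Let $\bar\pi=\pi(\bar z)$. Monotonicity of the normal cones gives $(\Lambda-\ell_0)\|\bar\pi-\pi\|\le\Lambda\|\bar z-z\|$, so $\pi(\cdot)$ is $2$-Lipschitz. The saddle inequalities give
$$
({\cal M}_{\bar z}-{\cal M}_z)(\bar\pi_x,\pi_y)\le\widehat K(\bar z)-\widehat K(z)\le({\cal M}_{\bar z}-{\cal M}_z)(\pi_x,\bar\pi_y).
$$
Both bounds equal $\Lambda\langle(x-\pi_x,\pi_y-y),\bar z-z\rangle+{\rm O}(\Lambda\|\bar z-z\|^2)$. This proves the first assertion.

Since $K_0\le H$, we have $\widehat K\le H_\Lambda$. By (\ref{cPL}) and (\ref{opt}),
$$
H_\Lambda(x)-\widehat K(z)\le H(\pi_x)-K_0(\pi)+\frac\Lambda2\|\pi_y-y\|^2\le\Big(M_y+\frac1{2\Lambda}\Big)\|\nabla_y\widehat K(z)\|^2 .
$$
The other two inequalities follow by exchanging the players.
\end{pf}

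Next we embed $\widehat K$ in a larger space in such a way that queries of very large norm are useless. Let $\Delta$ be the diameter of $X\times Y$, and fix $z^\circ=(x^\circ,y^\circ)\in X\times Y$. On $\R^d$ define
$$
\varrho(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\Big[1-\phi\Big(\frac{t}{16\Delta}\Big)\Big]{\rm d}t,\qquad \varrho(0)=0,\qquad
\Pi(x)=\Lambda(\|x\|-2\Delta)_+^2 .
$$
Then $\varrho(x)=x$ for $\|x\|\le4\Delta$. Everywhere, $\|\varrho(x)\|\le\min\{\|x\|,8\Delta\}$, $\|{\rm D}\varrho\|\le1$ and $\|{\rm D}^2\varrho\|\le C/\Delta$. For matrices $U$ and $V$ with $d$ rows and orthonormal columns, put
\begin{equation}\label{KUV}
K_{U,V}(x,y)=\widehat K\big(x^\circ+U^T\varrho(x),\ y^\circ+V^T\varrho(y)\big)+\Pi(x)-\Pi(y).
\end{equation}

\begin{lemma}\label{embed}
The gradient of $K=K_{U,V}$ is $C\Lambda$-Lipschitz on $\R^d\times\R^d$. For $f=g=0$ we have
$$
P(x)=H_\Lambda\big(x^\circ+U^T\varrho(x)\big)+\Pi(x),\qquad Q(y)=-\tilde H_\Lambda\big(y^\circ+V^T\varrho(y)\big)-\Pi(y),
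$$
and both extrema are attained. Moreover, $K-Q\le CM_x\|\nabla_xK\|^2$ and $P-K\le CM_y\|\nabla_yK\|^2$.
\end{lemma}
\begin{pf}
Let $G$ be the value of $\nabla_x\widehat K$ at the argument in (\ref{KUV}). By Lemma \ref{envelope}, $G=\Lambda(U^T\varrho(x)-p)$ for some $p$ with $\|p\|\le\Delta$. Therefore
\begin{equation}\label{Gb}
\|G\|\le\Lambda(\|\varrho(x)\|+\Delta),\qquad \langle UG,\varrho(x)\rangle=\|G\|^2/\Lambda+\langle G,p\rangle\ge-\Delta\|G\| .
\end{equation}
The first bound, its analogue for $y$ and the chain rule give the Lipschitz estimate.

We claim that $\|\nabla_xK\|^2\ge c(\|G\|^2+\|\nabla\Pi(x)\|^2)$. If $\|x\|\le4\Delta$, then $\nabla_xK=UG+\nabla\Pi(x)$. The second vector vanishes unless $\|x\|>2\Delta$, so (\ref{Gb}) gives $\langle UG,\nabla\Pi\rangle\ge-\frac12\|G\|\|\nabla\Pi\|$, and the claim follows. If $\|x\|>4\Delta$, then $\|\varrho(x)\|\ge4\Delta$. By (\ref{Gb}), the radial derivative of $K(\cdot,y)$ is at least $\Lambda\|x\|-\|G\|/4\ge\Lambda\|x\|/2$. Both $\|G\|$ and $\|\nabla\Pi(x)\|$ are at most $2\Lambda\|x\|$, so the claim holds again.

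Let $Q_0(y)$ be the asserted expression for $Q(y)$. Since $\Pi=\|\nabla\Pi\|^2/(4\Lambda)$, Lemma \ref{envelope} and the claim give
$$
0\le K-Q_0\le CM_x\|\nabla_xK\|^2 .
$$
Along gradient descent in $x$ with a small constant step, $K-Q_0$ therefore decays geometrically, and so do the step lengths. The limit is a minimizer with value $Q_0(y)$. The assertions about $y$ are symmetric.
\end{pf}

\section{The Algorithm and its rate of convergence}

The method below alternates two linearized proximal steps. The proximal term for $x$ is centered at a slowly moving point $a^k$. This device and the form of the potential function come from \cite{ZXSL,YOLH}.

\begin{algorithm}\label{alg}\ \rm
\begin{description}
\item[Step 0.] Choose $z^0\in\dom f\times\dom g$. Put $a^0=x^0$, $\beta=1/(3000\kappa_y)$ and $k=0$.
\item[Step 1.] Compute
\begin{align*}
x^{k+1}&=\arg\min_x\ \big\{f(x)+\langle\nabla_xK(x^k,y^k),x\rangle+\ell\|x-a^k\|^2\big\},\\
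y^{k+1}&=\arg\min_y\ \big\{g(y)-\langle\nabla_yK(x^{k+1},y^k),y\rangle+\tfrac{5\ell}2\|y-y^k\|^2\big\},\\
a^{k+1}&=a^k+\beta(x^{k+1}-a^k).
\end{align*}
\item[Step 2.] Compute ${\cal C}_{k+1}=\|p\|^2/(2\mu_x)+\|q\|^2/(2\mu_y)$, where
\begin{align*}
p&=2\ell(a^k-x^{k+1})-\nabla_xK(z^k)+\nabla_xK(z^{k+1}),\\
q&=5\ell(y^k-y^{k+1})+\nabla_yK(x^{k+1},y^k)-\nabla_yK(z^{k+1}).
\end{align*}
Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

An iteration uses two new gradients of $K$ and one proximal mapping of each of $f$ and $g$. The optimality conditions in Step 1 give $\res_x(z^{k+1})\le\|p\|$ and $\res_y(z^{k+1})\le\|q\|$. Hence $\Gap(z^k)\le{\cal C}_k$ for $k\ge1$.

\begin{theorem}\label{upper}
Let Assumptions \ref{smooth} and \ref{PL} hold, and let $\Gap(z^0)<\infty$. Then $z^k$ converges to a saddle point, and for $k\ge1$,
$$
\Gap(z^k)\le C\kappa_x\kappa_y\exp\Big(-\frac{ck}{\kappa_x\kappa_y}\Big)\Gap(z^0).
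$$
For $\varepsilon\in(0,1/2]$, the iterate with the smallest ${\cal C}_k$ among the first $\lceil C\kappa_x\kappa_y\log(1/\varepsilon)\rceil$ iterates has gap at most $\varepsilon\Gap(z^0)$.
\end{theorem}
\begin{pf}
After dividing $L$ by $\ell$, we may assume that $\ell=1$. Put $v_*=\sup Q$ and
$$
Q_a(y)=\min_x\{L(x,y)+\|x-a\|^2\},\qquad \Psi(a)=\min_x\{P(x)+\|x-a\|^2\}.
$$
Both objectives are closed and $1$-strongly convex. Denote their minimizers by $\hat x(a,y)$ and $x^*(a)$. The $x$-update is the map $x\mapsto{\rm prox}_{f/2}(a-\frac12\nabla_xK(x,y))$. It is a contraction with factor $1/2$ and fixed point $\hat x(a,y)$. It follows that $\hat x$ is $2$-Lipschitz in $a$ and $1$-Lipschitz in $y$.

Consider one iteration $(x,y,a)\mapsto(x^+,y^+,a^+)$. Write
$$
e=\|x-\hat x(a,y)\|,\quad s=\|y^+-y\|,\quad t=e/2+s,\quad r=\|x^+-a\|,
$$
and put $x'=\hat x(a,y^+)$ and $x''=\hat x(a^+,y^+)$. Then $\|x^+-x'\|\le t$ and $e^+=\|x^+-x''\|\le t+2\beta r$. Define the potential ${\cal V}$ and an intermediate value ${\cal V}'$ by
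$$
{\cal V}=2\Psi(a)-Q_a(y)-v_*+e^2\ge0,\qquad {\cal V}'=2\Psi(a)-Q_a(y^+)-v_*+t^2 .
$$

The vector $\xi=\nabla_yK(x^+,y)-5(y^+-y)$ belongs to $\partial g(y^+)$. Therefore
$$
Q_a(y^+)-Q_a(y)\ge L(x',y^+)-L(x',y)\ge\langle\nabla_yK(x',y)-\xi,y^+-y\rangle-\tfrac12s^2\ge\tfrac92s^2-st .
$$
Using $2es\le e^2/2+2s^2$, we obtain
\begin{equation}\label{u1}
{\cal V}'\le{\cal V}-t^2/2 .
\end{equation}
We also have $\|\xi-\nabla_yK(x',y^+)\|\le7t$. Strong convexity and the PL inequality in $y$ give
\begin{equation}\label{u2}
\|x^*(a)-x'\|^2\le2[\Psi(a)-Q_a(y^+)]\le2[P(x')-L(x',y^+)]\le49\kappa_yt^2 .
\end{equation}
In particular, $\|x^*(a)-x^+\|\le8\sqrt{\kappa_y}\,t$. For every $w$,
$$
\|w-a^+\|^2-\|w-a\|^2=-(2\beta-\beta^2)r^2-2\beta\langle w-x^+,x^+-a\rangle .
$$
With $w=x^*(a)$ this bounds $\Psi(a^+)-\Psi(a)$ from above. With $w=x''$ it bounds $Q_{a^+}(y^+)-Q_a(y^+)$ from below. Together with the bound on $e^+$, this yields
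\begin{equation}\label{u3}
{\cal V}^+-{\cal V}'\le-2\beta r^2+9\beta^2r^2+38\beta\sqrt{\kappa_y}\,rt\le-\beta r^2+722\beta\kappa_yt^2\le-\beta r^2+t^2/4 .
\end{equation}
By (\ref{u1}) and (\ref{u3}), ${\cal V}-{\cal V}^+\ge W:=t^2/4+\beta r^2$.

Since $\res_x(x',y^+)\le2\|x'-a\|$, the PL inequality in $x$ gives
$$
Q_a(y^+)-v_*\le(2\kappa_x+1)\|x'-a\|^2\le6\kappa_x(r^2+t^2).
$$
Combining this with (\ref{u2}) and (\ref{u3}), we get ${\cal V}^+\le C\kappa_x\kappa_yW$. At the start, $e^2\le2[L(z^0)-Q_{a^0}(y^0)]\le2\Gap(z^0)$, so that ${\cal V}_0\le4\Gap(z^0)$. Hence
$$
{\cal V}_k\le4\exp\big(-ck/(\kappa_x\kappa_y)\big)\Gap(z^0).
$$

Finally, $\|z^+-z\|\le3t$, $\|p\|\le2r+3t$ and $\|q\|\le6t$. Thus ${\cal C}_{k+1}\le C\kappa_x\kappa_y({\cal V}_k-{\cal V}_{k+1})$, which proves the bound on $\Gap(z^k)$. The steps decay geometrically, so $z^k$ converges. The limit is a saddle point because $\Gap$, extended by $+\infty$, is lower semicontinuous. For $N\ge\kappa_x\kappa_y$, summing over $N\le k<2N$ gives $\min_{k\le2N}{\cal C}_k\le C{\cal V}_N$. This proves the last assertion.
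\end{pf}

\section{The hard problem and its PL property}

Let $m,n\ge8$ be multiples of $4$, let $J\ge1$ be an integer, and put $\tau=(mn)^{-2}$. We construct a regular function $K_0$ that satisfies (\ref{cPL}) with $M_x=Cm$ and $M_y=Cn$. The construction uses two absolute constants, a large $R$ and a small $\delta\le1/3$, which are chosen below in this order. We put
$$
\eta=\delta/100,\qquad \omega=\eta/4 .
$$
No constant depends on $m$, $n$ or $J$.

\subsection{A lock of variable size}

For $a\ge0$ and $v\in\R^n_+$, define
$$
s_i=\Big(\frac a{\sqrt n}-i\tau\Big)_+,\qquad
T_i=s_i^2\Big[1-\phi\Big(\frac{v_{i-1}}{s_{i-1}}\Big)\psi\Big(\frac{v_i}{s_i}\Big)\Big],\qquad D(a,v)=\sum_{i=1}^nT_i .
$$
The factor $\phi$ is replaced by $1$ for $i=1$, and $T_i=0$ if $s_i=0$. The number $a$ is the size of the lock. The lock is opened by raising $v_1,v_2,\dots$ in turn to $s_1,s_2,\dots$. The shifts $i\tau$ keep it hard for randomized methods even when $a$ is very small.

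\begin{lemma}\label{lock}
The function $D$ has the following properties.
\begin{itemize}
\item[{\rm(a)}] $0\le D\le a^2$, $\|\nabla D\|\le Ca$, and $\nabla D$ is $C$-Lipschitz. Also $-Cs_i\le\partial_{v_i}D\le0$, and $\partial_{v_i}D=0$ if $v_i\ge s_i$.
\item[{\rm(b)}] $2D/a\le\partial_aD\le C\sqrt D$ for $a>0$. In particular, $D/a^2$ is nondecreasing in $a$.
\item[{\rm(c)}] $D\le n\|\nabla_vD\|^2$.
\item[{\rm(d)}] Let $1\le i\le n/4$, and suppose that $v_l\le\frac14\max\{\tau,s_l\}$ for all $l\ge i$. Then $\partial_{v_l}D=0$ for all $l>i$. If also $a\ge1/(4\sqrt m)$, then $D\ge a^2/2$.
\end{itemize}
\end{lemma}
\begin{pf}
(a) Regard $T_i$ as a function of $(a/\sqrt n,v_{i-1},v_i)$, and suppose that $s_i>0$. The functions $\phi$ and $\psi$ are constant on $[1,\infty)$, and $s_{i-1}\ge s_i$. Hence the bracket in $T_i$ has a gradient that is ${\rm O}(s_i^{-1})$ and locally ${\rm O}(s_i^{-2})$-Lipschitz. So $\nabla T_i$ is ${\rm O}(s_i)$ and $C$-Lipschitz, and this remains true after extension by zero. The summation rule gives the bounds on $\nabla D$. The other statements follow from the definition.

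(b) The bracket is nondecreasing in $a$. Thus $\partial_aT_i\ge2T_i/(\sqrt n\,s_i)\ge2T_i/a$ when $s_i>0$. Extended by zero to $a<0$, the function $D(\cdot,v)$ is nonnegative on $\R$ and has a $C$-Lipschitz derivative. Hence $(\partial_aD)^2\le CD$.

(c) Let $i$ be the first index with $v_i<s_i/2$, or $i=n+1$ if there is none. For $l\le\min\{i,n\}$ we have $T_l=(s_l-v_l)_+^2$ and $|\partial_{v_l}D|\ge2(s_l-v_l)_+$. So $T_l\le|\partial_{v_l}D|^2$ for $l<i$. If $i\le n$, then $\sum_{l\ge i}T_l\le ns_i^2\le n|\partial_{v_i}D|^2$.

(d) Let $l>i$. Either $s_l=0$, or $s_{l-1}>\tau$ and $v_{l-1}/s_{l-1}\le1/4$. In both cases $T_l=s_l^2$ and $\nabla_vT_l=0$. Since $v_l$ occurs only in $T_l$ and $T_{l+1}$, the first claim follows. If $a\ge1/(4\sqrt m)$, then $n\tau\le a/(8\sqrt n)$, and so $D\ge\frac34(\frac78)^2a^2>a^2/2$.
\end{pf}

\subsection{One stage}

A stage is a chain of $m$ links, each with its own lock. Its variables are
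$$
u\in[0,1]^m,\qquad \zeta\in Z:=\{\zeta\in\R^m_+:\|(\zeta-\tau{\bf 1})_+\|\le R\},\qquad w=(w_1,\dots,w_m)\in[0,R+2]^{mn},
$$
where $w_k\in\R^n$. It also has two inputs $u_0\in[0,1]$ and $\chi\in[1/2,1]$. Gradients and regularity refer to the \emph{normalized coordinates} $u_k/\sqrt m$ $(0\le k\le m)$, $\zeta$, $w$ and $\chi$. The symbol $\partial_{u_k}$ denotes the ordinary derivative in $u_k$.

For $v=(v_1,\dots,v_m)\in\R^{mn}_+$, put
$$
a_k=\frac{u_{k-1}}{\sqrt m}+\zeta_k,\qquad D_k=D(a_k,v_k),\qquad \gamma_k=D_k/a_k^2,
$$
with $\gamma_k=0$ if $a_k=0$. The variable $\zeta_k$ enlarges the $k$th lock, and $\|a\|\le R+2$. Define
$$
h=1-\frac1m\sum_{k=1}^m\phi(u_{k-1})u_k,\qquad
\Gamma=\sum_{k=1}^m\Big[D_k+\frac1m\phi(u_{k-1})(1-u_k)\phi(\gamma_k)\Big].
$$
Then $0\le h\le1$ and
\begin{equation}\label{hG}
h-\chi\Gamma=1-\sum_{k=1}^m\Big\{\frac{\phi(u_{k-1})}m\big[u_k+\chi(1-u_k)\phi(\gamma_k)\big]+\chi D_k\Big\}.
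\end{equation}
If $\chi=1$ and $\gamma_k\ge1/2$, the $k$th term does not depend on $u_k$. This is how a closed lock hides the next variable. By Lemma \ref{lock}(b), the expression (\ref{hG}) is nonincreasing in $u_0,\dots,u_m$ and in $\zeta$.

We record some estimates for $\Gamma$. Whenever $\phi(u_{k-1})>0$, we have $ma_k^2\ge1/16$. Since $\phi(t)\le4t$ for $t\ge0$, it follows that $\sum_kD_k\le\Gamma\le65\sum_kD_k$. Put $\sigma_k=\phi(u_{k-1})(1-u_k)\phi'(\gamma_k)/(ma_k^2)\in[0,C]$. For $a_k>0$,
$$
\nabla_{v_k}\Gamma=(1+\sigma_k)\nabla_vD(a_k,v_k),\qquad
\partial_{\zeta_k}\Gamma=\partial_aD+\sigma_k(\partial_aD-2D_k/a_k),
$$
and both derivatives vanish for $a_k=0$. Lemma \ref{lock} now gives
\begin{equation}\label{Gam}
\Gamma\le65n\|\nabla_v\Gamma\|^2,\qquad \partial_{\zeta_k}\Gamma\ge2a_k\gamma_k,\qquad \|\nabla_\zeta\Gamma\|\le C_1\sqrt\Gamma ,
\end{equation}
where $C_1$ does not depend on $R$. We fix $R=16C_1$.

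The functions $h$ and $\Gamma$ are regular. Indeed, consider their terms with the factor $1/m$. Such a term vanishes for $u_{k-1}\le1/4$. For $u_{k-1}>1/8$, each of $\phi(u_{k-1})$, $u_k$ and $\phi(\gamma_k)$ has a gradient that is ${\rm O}(\sqrt m)$ and locally ${\rm O}(m)$-Lipschitz. So the gradient of the term is ${\rm O}(m^{-1/2})$ and $C$-Lipschitz. Regularity follows from Lemma \ref{lock}(a) and the summation rule.

Near a point where $v_{k,i}>a_k/\sqrt n$, the function $\Gamma$ does not depend on $v_{k,i}$. The other coordinates of $v$ have joint norm at most $R+2$. Thus $\Gamma$ satisfies the hypothesis of Lemma \ref{persp}, and $|\langle\nabla_v\Gamma,v\rangle|\le C_2$ for an absolute constant $C_2\ge1$. We fix $\delta=1/(3C_2)$.

The value of the stage is the function $F$ defined by
\begin{equation}\label{F}
\alpha=\psi(2h),\qquad E=\exp(h-\chi\Gamma)\big|_{v=w/\alpha},\qquad F=\alpha^2(1+\delta E),
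\end{equation}
with $F=0$ if $\alpha=0$. We also put $F^*=\alpha^2(1+\delta\exp h)$. Then $c\le E\le3$ and $\alpha^2\le F\le F^*\le2\alpha^2$. The factor $\alpha$ equals $1$ while $h\ge1/2$, and it shrinks the locks to zero as the chain is completed. The residual $\rho$ of $F$ in the variables $(u,\zeta)$ is given by
$$
\rho^2=m\sum_{k\ge1:\ u_k<1}(\partial_{u_k}F)^2+\dist\big(0,\nabla_\zeta F+N_Z(\zeta)\big)^2 .
$$
We say that the stage is \emph{blocked} if $\alpha\ge1-\eta$, $\chi\ge1-\eta/2$ and $E\le1/100$.

\begin{lemma}\label{stage}
The function $F$ has the following properties.
\begin{itemize}
\item[{\rm(a)}] $F$ is regular and $\|\nabla F\|\le C\alpha$.
\item[{\rm(b)}] $F$ is nonincreasing in $u_0,\dots,u_m$ and in $\chi$.
\item[{\rm(c)}] $F^*-F\le Cn\|\nabla_wF\|^2$. Also $0\le\partial_{w_{k,i}}F\le Cs_i(a_k)$, and this derivative vanishes if $w_{k,i}=R+2$.
\item[{\rm(d)}] If $u_0=1$ and the stage is not blocked, then $\rho^2\ge c\alpha^2/m$.
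\end{itemize}
\end{lemma}
\begin{pf}
Part (a) follows from Lemma \ref{persp} and the regularity of $\alpha$. In the other parts we may assume that $\alpha>0$.

(b) If $\alpha$ is treated as an independent variable in (\ref{F}), then
$$
\partial_\alpha F=2\alpha(1+\delta E)+\delta\alpha E\chi\langle\nabla_v\Gamma,v\rangle\ge\alpha
$$
by the choice of $\delta$. Also ${\rm d}\alpha/{\rm d}h=4\sqrt{1-\alpha}$. Since $h$ and (\ref{hG}) are nonincreasing in every $u_k$, and $\Gamma\ge0$, part (b) follows. Keeping only the $k$th terms of $h$ and (\ref{hG}), we obtain for $k\ge1$
\begin{equation}\label{du}
-\partial_{u_k}F\ge\frac{\phi(u_{k-1})}m\Big[4\alpha\sqrt{1-\alpha}+\delta\alpha^2E\big(1-\chi\phi(\gamma_k)\big)\Big].
\end{equation}

(c) We have $\nabla_wF=-\delta\alpha E\chi\nabla_v\Gamma$ and $F^*-F\le3\delta\alpha^2\Gamma$. Now use (\ref{Gam}) and Lemma \ref{lock}(a).

(d) Since $h>0$, there is a first index $k\ge1$ with $u_k<1$, and then $u_{k-1}=1$. If $\alpha<1-\eta$, the first term in (\ref{du}) gives the result. If $\alpha\ge1-\eta$ and either $\chi<1-\eta/2$ or $\gamma_k\le1/4$, the second term gives it.

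In the remaining case $\gamma_k>1/4$, and $E>1/100$ because the stage is not blocked. Hence $\Gamma\le2(1+\log100)<16$. By (\ref{Gam}), the vector $b=\nabla_\zeta\Gamma$ satisfies $\|b\|\le R/4$ and $b_k\ge a_k/2$. Let ${\bf e}_k$ be the $k$th unit vector, and put
$$
\zeta'=(\zeta-\tau{\bf 1})_+,\qquad \nu={\bf e}_k-\zeta_k'\zeta'/R^2 .
$$
Then $\|\nu\|\le1$. Moreover, $\nu_i\ge0$ whenever $\zeta_i=0$, and $\langle\nu,\zeta'\rangle=0$ if $\|\zeta'\|=R$. The constraints defining $Z$ satisfy Slater's condition, so $\nu$ is tangent to $Z$ at $\zeta$. Finally,
$$
\langle b,\nu\rangle\ge\frac{a_k}2-\frac{\zeta_k}4\ge\frac1{2\sqrt m}.
$$
Since $\nabla_\zeta F=-\delta\alpha^2E\chi b$, we conclude that $\rho\ge c/\sqrt m$.
\end{pf}

\subsection{Two copies with the players exchanged}

Take stages $j=0,\dots,J$ with variables $(u^j,\zeta^j,w^j)$. Take a second copy of these stages with $m$ and $n$ exchanged, and mark its quantities with a tilde. The minimizing player controls the chains of the first copy and opens the locks of the second. The maximizing player does the opposite. More precisely,
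$$
x=\Big(\omega^{j/2}\big(u^j/\sqrt m,\ \zeta^j,\ \tilde w^j\big)\Big)_{j=0}^J,\qquad
y=\Big(\omega^{j/2}\big(\tilde u^j/\sqrt n,\ \tilde\zeta^j,\ w^j\big)\Big)_{j=0}^J .
$$
Let $X$ and $Y$ be the resulting compact convex sets. Write $\bar u^j=\frac1m\sum_{k=1}^mu_k^j$, and note that $h_j\ge1-\bar u^j$. The inputs of the first copy are
$$
u_0^0=1,\qquad u_0^{j+1}=\phi(\bar u^j),\qquad \chi_j=(1+\tilde\alpha_j)/2 ,
$$
and those of the second copy are defined symmetrically. Put
$$
A=\sum_j\omega^jF_j,\qquad B=\sum_j\omega^j\tilde F_j,\qquad H(x)=\sum_j\omega^jF_j^*,\qquad \tilde H(y)=\sum_j\omega^j\tilde F_j^* .
$$
Then $A\le H\le\min\{2A,4\}$ and $B\le\tilde H\le\min\{2B,4\}$.

The function $F_j$ is regular in the normalized coordinates of stages $j-1$ and $j$ of the two copies. In the variables $(x,y)$, the gradient of $\omega^jF_j$ is therefore $C$-Lipschitz and has norm at most $C\omega^{j/2}\alpha_j$. By the summation rule, $A$ and $B$ are regular and
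\begin{equation}\label{AB}
\|\nabla A\|^2\le CA,\qquad \|\nabla B\|^2\le CB .
\end{equation}

The next lemma shows that the first copy can lack a descent direction only when $A$, $B$ and $\tilde H$ are in a special position.

\begin{lemma}\label{dich}
At every point of $X\times Y$, at least one of the following holds:
\begin{itemize}
\item[{\rm(i)}] $\sum_j\omega^j\rho_j^2\ge cA/m$;
\item[{\rm(ii)}] $A\le(1+6\eta)B$ and $\tilde H\ge(1+80\eta)A$.
\end{itemize}
\end{lemma}
\begin{pf}
Let $j$ be the first index with $\alpha_j\ge1-\eta$, or $j=J+1$ if there is none. For $i<j$, stage $i$ is not blocked and $h_i<1/2$, so $\bar u^i>1/2$. Thus every stage $i\le\min\{j,J\}$ has $u_0^i=1$. Put $S=\sum_{i<j}\omega^iF_i$. Lemma \ref{stage}(d) gives $\sum_{i<j}\omega^i\rho_i^2\ge cS/m$. This proves (i) if $j=J+1$.

Let $j\le J$. Since $F_i\le2$ and $\omega=\eta/4$, we have $A\le S+\omega^j(F_j+\eta)$. So (i) also holds if $S\ge\eta\omega^j$, or if stage $j$ is not blocked. In the remaining case $S<\eta\omega^j$, $F_j\le1+\eta$ and $\tilde\alpha_j=2\chi_j-1\ge1-\eta$. Consequently,
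$$
A\le(1+3\eta)\omega^j,\qquad B\ge(1-2\eta)\omega^j,\qquad \tilde H\ge(1-2\eta)(1+100\eta)\omega^j .
$$
As $\eta\le1/300$, these inequalities imply (ii).
\end{pf}

We now join the two copies. Let $\theta(r)=\int_{-\infty}^r(1-|t|)_+\,{\rm d}t$, and define
\begin{equation}\label{K0}
K_0=\Phi(A,B):=(A+B)\,\theta(r)-B,\qquad r=\frac{A-B}{6\eta(A+B)},
\end{equation}
with $\Phi(0,0)=0$. Thus $\Phi=A$ for $r\ge1$ and $\Phi=-B$ for $r\le-1$. Everywhere, $-B\le\Phi\le A$ and $\Phi(B,A)=-\Phi(A,B)$.

\begin{proposition}\label{hardPL}
The function $K_0$ is regular on $X\times Y$ and satisfies (\ref{cPL}) with $M_x=Cm$ and $M_y=Cn$.
\end{proposition}
\begin{pf}
For $A+B>0$, the partial derivatives of $\Phi$ are given by
\begin{equation}\label{dPhi}
\Phi_A=\theta(r)+\frac{\theta'(r)B}{3\eta(A+B)}\ge0,\qquad -\Phi_B=1-\theta(r)+\frac{\theta'(r)A}{3\eta(A+B)}\ge0 .
\end{equation}
They are bounded and locally Lipschitz with constant $C/(A+B)$. In the interior of $X\times Y$ we have $A+B>0$, so (\ref{AB}) shows that $K_0$ is regular. Clearly $-\tilde H\le K_0\le H$. By symmetry, it remains to prove that
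\begin{equation}\label{goal}
K_0+\tilde H=(\Phi+B)+(\tilde H-B)\le Cm\res_x^2 .
\end{equation}
This is trivial if $A=B=0$, so suppose that $A+B>0$.

We first check that the contributions to the residual do not cancel. Increasing $u_k^j$ does not increase $F_j$. It does not decrease $u_0^{j+1}$, so it does not increase $F_{j+1}$. It does not increase $\alpha_j$ or $\alpha_{j+1}$, so by Lemma \ref{stage}(b) it does not decrease $B$. Hence (\ref{dPhi}) gives
$$
\partial_{u_k^j}K_0\le\Phi_A\,\omega^j\partial_{u_k}F_j\le0 .
$$
The variable $\zeta^j$ occurs only in $F_j$. The variable $\tilde w^j$ occurs only in $\tilde F_j$, and the derivatives of $K_0$ in $\tilde w^j$ are nonpositive and vanish at the upper bounds. The normal cone of an interval can cancel a negative derivative only at the right endpoint. The locks of the second copy have length $m$, so Lemma \ref{stage}(c) yields
\begin{equation}\label{resx}
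\res_x^2\ge\Phi_A^2\sum_j\omega^j\rho_j^2+\frac cm\,\Phi_B^2\,(\tilde H-B).
\end{equation}
Note also that $r>-1$ implies $B\le(1+13\eta)A\le2A$.

Suppose that Lemma \ref{dich}(i) holds. Then $\Phi_A^2A+\Phi_B^2(\tilde H-B)\le Cm\res_x^2$. If $r\ge0$, then $\Phi_A\ge1/2$ and $K_0+\tilde H\le A+2B\le3A$, which proves (\ref{goal}). If $r<0$, then $|\Phi_B|\ge1/2$, so only the term $\Phi+B$ needs to be bounded. It vanishes for $r\le-1$. For $-1<r<0$ we have $\theta=(\theta')^2/2$ and $\Phi_A\ge\theta'$, so $\Phi+B\le\frac32A\Phi_A^2$. This proves (\ref{goal}).

Suppose that Lemma \ref{dich}(ii) holds. Then $r\le1/2$, so $|\Phi_B|\ge1/8$, and (\ref{resx}) gives $\tilde H-B\le Cm\res_x^2$. If $r\le-1$, then $\Phi+B=0$. If $r>-1$, then $\Phi+B\le3A$ and
$$
\tilde H-B\ge(1+80\eta)A-(1+13\eta)A=67\eta A .
$$
In both cases (\ref{goal}) follows.
\end{pf}

\section{The lower complexity bound}

Put $m'=m/4$ and $n'=n/4$. We assign a \emph{level} to each coordinate. In the first copy, give the coordinates $\zeta_k^j$, $w_{k,i}^j$ and $u_k^j$ the ranks
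$$
(k-1)n'+1,\qquad (k-1)n'+\min\{i,n'+1\},\qquad kn'+1,
$$
respectively. In the second copy use $m'$ in place of $n'$. The level of a coordinate of stage $j$ is
$$
jm'n'+\min\{{\rm rank},\ m'n'+1\}.
$$
Call a coordinate \emph{small} if its normalized value lies in $(0,\tau/8)$. Let $O_\lambda$ be the open set of all points, in $X\times Y$ or not, whose coordinates of level at least $\lambda$ are small.

\begin{proposition}\label{chain}
Let $\widehat K$ be the envelope (\ref{env}) of (\ref{K0}), where $\Lambda$ is a sufficiently large absolute constant. For $1\le\lambda\le Jm'n'$, the restriction of $\widehat K$ to $O_\lambda$ does not depend on the coordinates of level greater than $\lambda$.
\end{proposition}
\begin{pf}
Call the coordinates of level greater than $\lambda$ \emph{hidden}, and fix $z\in O_\lambda$. Let $z'$ be the saddle point of ${\cal M}_z$ on the slice of $X\times Y$ where the hidden coordinates equal those of $z$. Replacing the hidden coordinates of any point of $X\times Y$ by those of $z$ gives a point of this slice. This is the reason for the shift $\tau$ in the definition of $Z$.

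We show that the hidden components of $\nabla K_0(z')$ vanish. Then so do those of $\nabla{\cal M}_z(z')$, and $z'$ satisfies the optimality conditions on all of $X\times Y$. Hence $\pi(z)=z'$, and the hidden components of $\nabla\widehat K(z)$ vanish by Lemma \ref{envelope}. Since $O_\lambda$ is a product of intervals, this proves the proposition.

Write $\lambda=jm'n'+(k-1)n'+i$ with $1\le k\le m'$ and $1\le i\le n'$. The hidden coordinates of the first copy are
$$
w_{k,l}^j\ \ (l>i),\qquad u_l^j\ \ (l\ge k),\qquad \zeta_l^j,\ w_l^j\ \ (l>k),
$$
together with all coordinates of later stages. They are small at $z'$, and a small coordinate $u_l$ is less than $1/(8m)$. Therefore $\bar u^{j'}<1/4$ for all $j'\ge j$. The second copy has the same description with the same $j$. Hence, in both copies and in a neighborhood of $z'$, we have $\alpha=\chi=1$ in all stages $j'\ge j$ and $u_0=0$ in all stages $j'>j$. Earlier stages contain no hidden coordinates. So it suffices to examine the terms of (\ref{hG}) with $\chi=1$ and $v=w$.

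The terms before the $k$th term of stage $j$ contain no hidden coordinates. For every term after it, in this stage or a later one, we have $u_{l-1}<1/4$ and $a_l<\tau/4$. These terms vanish near $z'$.

It remains to consider the $k$th term. The coordinate $w_{k,i}^j$ has level $\lambda$, so it is small at $z$. By its optimality condition at $z'$ and Lemma \ref{stage}(c), its value at $z'$ is at most
$$
\frac\tau8+\frac{Cs_i(a_k)}\Lambda\le\frac14\max\{\tau,s_i(a_k)\},
$$
provided that $\Lambda$ is large enough. Thus Lemma \ref{lock}(d) applies, and the derivatives in $w_{k,l}^j$ vanish for $l>i$. The derivative of the $k$th term in $u_k$ is $\phi(u_{k-1})(1-\phi(\gamma_k))/m$. If $\phi(u_{k-1})>0$, then $a_k\ge1/(4\sqrt m)$, so $\gamma_k\ge1/2$ by the same lemma. Hence this derivative also vanishes. The argument for the second copy is identical.
\end{pf}

A \emph{randomized first-order method} chooses each query point, and finally its output, as an arbitrary measurable function of a random seed and the previous answers. The answer to a query $z$ is $(K(z),\nabla K(z))$. The method may know $\ell$, $\mu_x$, $\mu_y$, $\varepsilon$ and the dimension. We can now prove the main result.

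\begin{theorem}\label{lower}
There are absolute constants $c,\kappa_0,\varepsilon_0>0$ with the following property. Let $\ell,\mu_x,\mu_y>0$ satisfy $\kappa_x,\kappa_y\ge\kappa_0$, and let $0<\varepsilon\le\varepsilon_0$. There is a dimension $d$, bounded by a polynomial in $\kappa_x$, $\kappa_y$ and $1/\varepsilon$, such that for every randomized first-order method making at most
$$
c\,\kappa_x\kappa_y\log(1/\varepsilon)
$$
queries, there is a function $K$ on $\R^d\times\R^d$ that satisfies Assumptions \ref{smooth} and \ref{PL} with $f=g=0$ and for which the output $z^{\rm out}$ obeys
$$
{\rm Prob}\big\{\Gap(z^{\rm out})>\varepsilon\Gap(0)\big\}\ge9/10 .
$$
\end{theorem}
\begin{pf}
Let $z^\circ\in X\times Y$ be the point whose normalized coordinates all equal $\tau/16$, and form $K_{U,V}$ by (\ref{KUV}). By Proposition \ref{hardPL} and Lemma \ref{embed}, this function satisfies both assumptions with condition numbers at most $C_3m$ and $C_3n$, where $C_3$ is absolute. Put
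$$
\kappa_0=8C_3,\qquad m=4\Big\lfloor\frac{\kappa_x}{4C_3}\Big\rfloor,\qquad n=4\Big\lfloor\frac{\kappa_y}{4C_3}\Big\rfloor,\qquad \varepsilon_0=(\omega/8)^2 .
$$
A fixed positive multiple of $K_{U,V}$ then satisfies the assumptions with the prescribed $\ell$, $\mu_x$ and $\mu_y$. The multiple does not affect ratios of gaps, so we omit it. Let $J$ be the largest integer with $\omega^J>8\varepsilon$. Then $\omega^J\le\sqrt\varepsilon$, so
$$
T:=Jm'n'\ge c\,\kappa_x\kappa_y\log(1/\varepsilon).
$$
We may assume that the method makes exactly $T$ queries.

Draw $U$ and $V$ independently and uniformly among the matrices with orthonormal columns. Each column has the level of its coordinate. Let $K^{[t]}$ be the function (\ref{KUV}) with all columns of level greater than $t$ replaced by zero. Consider the auxiliary run in which the $t$th query is answered by $K^{[t]}$. Denote its queries by $z^1,\dots,z^T$ and its output by $z^{T+1}$.

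The point $z^t$ depends only on the seed and on the columns of level less than $t$. Let $d_0$ be the dimension of $X\times Y$. Given those data, each column $U_i$ of level at least $t$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Put $\varepsilon_1=\omega^{J/2}\tau/16$. Since $\|\varrho(x^t)\|\le8\Delta$, Markov's inequality gives
$$
{\rm Prob}\big\{|\langle U_i,\varrho(x^t)\rangle|\ge\varepsilon_1\big\}\le\frac{64\Delta^2}{\varepsilon_1^2(d-d_0)} .
$$
The same bound holds for the columns of $V$. Choose
$$
d=d_0+\big\lceil640(T+1)d_0\Delta^2/\varepsilon_1^2\big\rceil .
$$
This is polynomial in $\kappa_x$, $\kappa_y$ and $1/\varepsilon$, because $d_0={\rm O}(Jmn)$ and $\Delta^2={\rm O}(mn)$. By the union bound, with probability at least $9/10$,
\begin{equation}\label{good}
\big(x^\circ+U^T\varrho(x^t),\ y^\circ+V^T\varrho(y^t)\big)\in O_t\qquad\mbox{for }t=1,\dots,T+1 .
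\end{equation}
On this event, Proposition \ref{chain} shows that $K^{[t]}=K_{U,V}$ near $z^t$ for each $t\le T$. By induction on $t$, the true run coincides with the auxiliary run.

All coordinates of stage $J$ have level at least $T+1$. By (\ref{good}), they are small at $\xi=x^\circ+U^T\varrho(x^{T+1})$, so $\bar u^J<1/8$ at $\xi$. Let $x'\in X$. If $\bar u^J\le1/2$ at $x'$, then $\alpha_J=1$ and $H(x')\ge\omega^J$. Otherwise $\|x'-\xi\|^2\ge(3/8)^2\omega^J$. Since $\Lambda\ge16$, we conclude that $H_\Lambda(\xi)\ge\omega^J$. Lemma \ref{embed} now gives
$$
\Gap(z^{T+1})\ge\omega^J>8\varepsilon,\qquad \Gap(0)\le H(x^\circ)+\tilde H(y^\circ)\le8 .
$$
Thus the method fails with probability at least $9/10$ over the seed and $(U,V)$. The same is then true for some fixed pair $(U,V)$.
\end{pf}

\begin{remark}
We note two consequences.
\begin{itemize}
\item[a)] On the event (\ref{good}), the true and auxiliary functions agree in a neighborhood of every query. The lower bound therefore holds for any oracle whose answer depends only on the germ of $K$ at the query point.
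\item[b)] For $\kappa_x=\kappa_y=\kappa$, gradient descent computes a best response to relative accuracy $\varepsilon$ in ${\rm O}(\kappa\log(1/\varepsilon))$ steps. In the range of Theorem \ref{lower}, a saddle point costs $\Theta(\kappa^2\log(1/\varepsilon))$. No use of extrapolation, momentum, averaging or proximal operators built from the oracle answers can improve this order.
\end{itemize}
\end{remark}

\section{Some Concluding Remarks}

Under the two-sided PL condition, an alternating proximal method solves Problem (\ref{prob}) in ${\rm O}(\kappa_x\kappa_y\log(1/\varepsilon))$ iterations. For condition numbers above an absolute constant, small $\varepsilon$ and high dimension, no first-order method does better by more than a constant factor. We have not tried to optimize the absolute constants, and the constant $c$ in the lower bound is very small.

Several questions remain. The hard function has a Lipschitz gradient, but the construction gives no control of higher derivatives, and it uses large flat sets of best responses. We do not know whether a Lipschitz Hessian or uniqueness of best responses permits a faster rate. It would also be interesting to determine the complexity in a fixed dimension and for stochastic or finite-sum oracles.

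\begin{thebibliography}{99}

\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806, 2026.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, {\it Math. Program.}, 184 (2020), 71--120.

\bibitem{CYL} L. Chen, B. Yao and L. Luo, Faster stochastic algorithms for minimax optimization under Polyak--{\L}ojasiewicz condition, {\it NeurIPS}, 2022.

\bibitem{DWZ} Y.-H. Dai, J. Wang and L. Zhang, Majorized semi-proximal alternating coordinate method for nonsmooth convex-concave minimax optimization, arXiv:2012.11502, 2020.

\bibitem{GLWM} B. Grimmer, H. Lu, P. Worah and V. Mirrokni, The landscape of the proximal point method for nonconvex-nonconcave minimax optimization, {\it Math. Program.}, 201 (2023), 373--407.

\bibitem{KVGP} F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp and G. Piliouras, Solving zero-sum convex Markov games, arXiv:2506.16120, 2025.

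\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition, {\it ECML PKDD}, 2016.

\bibitem{KG} D. Kovalev and A. Gasnikov, The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization, {\it NeurIPS}, 2022.

\bibitem{LTZJ} H. Li, Y. Tian, J. Zhang and A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, {\it NeurIPS}, 2021.

\bibitem{LJJ} T. Lin, C. Jin and M. I. Jordan, Near-optimal algorithms for minimax optimization, {\it COLT}, 2020.

\bibitem{PV} D. Patel and E.-V. Vlatakis-Gkaragkounis, Solving neural min-max games: the role of architecture, initialization and dynamics, arXiv:2512.00389, 2025.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, {\it NeurIPS}, 2016.

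\bibitem{YKH} J. Yang, N. Kiyavash and N. He, Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems, {\it NeurIPS}, 2020.

\bibitem{YOLH} J. Yang, A. Orvieto, A. Lucchi and N. He, Faster single-loop algorithms for minimax optimization without strong concavity, {\it AISTATS}, 2022.

\bibitem{YFL} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--{\L}ojasiewicz functions, {\it COLT}, 2023.

\bibitem{ZHZ} J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, {\it Math. Program.}, 194 (2022), 901--935.

\bibitem{ZXSL} J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo, A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems, {\it NeurIPS}, 2020.

\bibitem{ZYGKH} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash and N. He, The complexity of nonconvex-strongly-concave minimax optimization, {\it UAI}, 2021.

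\end{thebibliography}

\end{document}
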